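\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{A Short Proof of the Mistake Bounds for Multiclass Perceptron using Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mistake Bounds for Perceptron using Partial Labels}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Bhattacharjee and Manwani, the mistake bound for Avg Perceptron, in both its separable and non-separable forms. Each form follows by expanding one squared distance and summing over the trials. The proof adapts a classical potential function, and it needs neither the Cauchy--Schwarz inequality nor an embedding of the data. It also improves the bounds. In the separable case, a sum of two terms is replaced by their maximum. We show that the improved bound is optimal among deterministic learners whenever the step size is large enough.
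\end{abstract}

\section{Introduction}
In multiclass classification with partial labels, each example comes with a set of candidate labels that contains the true one. In the online version of the problem, the learner predicts a label before it sees this set. It makes a mistake when the prediction falls outside the set.

Several batch methods are available for such data. Jin and Ghahramani \cite{JG} treat the true label as a latent variable. Nguyen and Caruana \cite{NC} use a margin based on the best candidate score, while Cour et al.\ \cite{CST} use the average candidate score. Bhattacharjee and Manwani \cite{BM} turn the latter idea into an online algorithm called Avg Perceptron. They bound its mistakes on separable data \cite[Theorem~1]{BM} and on arbitrary data \cite[Theorem~2]{BM}. These two bounds are our subject. Their regret bound for Avg Pegasos concerns a different algorithm and is not treated here.

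The proof in \cite{BM} has two stages. The first follows Novikoff \cite{Nov}. It bounds the correlation of the weights with a separator from below, bounds their norm from above, and joins the two estimates by the Cauchy--Schwarz inequality. Hardt and Recht \cite{HR} give this argument for the binary Perceptron with margin one. The second stage follows Freund and Schapire \cite{FS} (see also \cite{MR}). It adds one coordinate per example, builds and normalizes a separator in the larger space, and shows by induction that the predictions are unchanged. For exact labels, Beygelzimer et al.\ \cite{BOZ} avoid the embedding. They add H\"older's inequality to Novikoff's argument and then solve an inequality for the number of mistakes.

Another approach tracks the distance from the weights to a fixed solution. It goes back to Agmon \cite{Agmon} and Motzkin and Schoenberg \cite{MS}. Duda and Hart \cite[Chapter~5]{DH} apply it to Perceptron, using a multiple of a separator as the target. Crammer et al.\ \cite{PA} combine it with completing a square to handle squared hinge losses. It is also known that updates on correctly classified examples need not worsen a mistake bound \cite{SS}. The closest analysis to ours is that of Liao et al.\ \cite[Theorem~3 and Corollary~1]{Liao}, who prove this by the distance method for a binary Perceptron with a small margin threshold.

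We take all of these ideas from the works cited, and we do not claim a new proof of the classical Perceptron theorem. The simplification concerns the bounds of \cite{BM}: with a suitable length for the target, each of them is the sum of a single per-trial inequality. The contributions are the following.
\begin{enumerate}
\item We prove the separable bound with one potential function in place of two, and obtain a strictly smaller bound.
\item We prove the non-separable bound by the same computation with a longer target. There is no reduction to the separable case, no inequality to solve and no parameter to optimize.
\item We cover every step size. Two examples show that the separable bound can be attained and that it must depend on the step size.
\end{enumerate}

\section{Multiclass Classification with Candidate Label Sets}
Let $[K]=\{1,\ldots,K\}$ be the set of labels. The data is a sequence $(\mathbf{x}^1,Y^1),\ldots,(\mathbf{x}^T,Y^T)$, where $\mathbf{x}^t\in\mathbb{R}^d$ and $\emptyset\neq Y^t\subseteq[K]$. Throughout, we write
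\[
R=\max_t\|\mathbf{x}^t\|,\qquad c=\min_t|Y^t|,\qquad \kappa=1+\frac1c .
\]
A linear classifier is a matrix $W\in\mathbb{R}^{d\times K}$ with columns $\mathbf{w}_1,\ldots,\mathbf{w}_K$. It predicts a label $i$ with the largest score $\mathbf{w}_i\cdot\mathbf{x}$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The \emph{average margin} of $W$ at trial $t$ is
\[
\mu^t(W)=\frac{1}{|Y^t|}\sum_{i\in Y^t}\mathbf{w}_i\cdot\mathbf{x}^t-\max_{j\notin Y^t}\mathbf{w}_j\cdot\mathbf{x}^t ,
\]
with $\mu^t(W)=+\infty$ if $Y^t=[K]$. The average prediction hinge loss used in \cite{BM} is $\max\{0,1-\mu^t(W)\}$.

\section{Avg Perceptron using Partial Labels}
Avg Perceptron takes a subgradient step of size $\eta>0$ whenever this loss is positive. We restate it as Algorithm~\ref{alg}. Ties may be broken in any way.

\begin{algorithm}
\caption{Avg Perceptron \cite{BM}}
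\label{alg}
\begin{algorithmic}
\STATE Set $W^1=0$
\FOR{$t=1$ to $T$}
  \STATE Receive $\mathbf{x}^t$, predict $\hat y^t\in\argmax_{i\in[K]}\mathbf{w}^t_i\cdot\mathbf{x}^t$, and receive $Y^t$
  \IF{$\mu^t(W^t)<1$}
    \STATE Choose $j^t\in\argmax_{j\notin Y^t}\mathbf{w}^t_j\cdot\mathbf{x}^t$
    \STATE Let column $i$ of $G^t$ be $\mathbf{x}^t/|Y^t|$ if $i\in Y^t$, $-\mathbf{x}^t$ if $i=j^t$, and $0$ otherwise
    \STATE $W^{t+1}=W^t+\eta G^t$
  \ELSE
    \STATE $W^{t+1}=W^t$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\ell^t=1$ if $\hat y^t\notin Y^t$ and $\ell^t=0$ otherwise, so that $M=\sum_{t=1}^T\ell^t$ is the number of mistakes. At a mistake, a label outside $Y^t$ has the largest score, and hence $\mu^t(W^t)\le0$. In particular, every mistake causes an update. At every update, the definitions of $G^t$ and $j^t$ give
\begin{align}
\langle W,G^t\rangle&=\frac{1}{|Y^t|}\sum_{i\in Y^t}\mathbf{w}_i\cdot\mathbf{x}^t-\mathbf{w}_{j^t}\cdot\mathbf{x}^t\ \ge\ \mu^t(W)\quad\text{for all }W,\label{f1}\\
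\langle W^t,G^t\rangle&=\mu^t(W^t)\ \le\ 1-\ell^t,\label{f2}\\
\|G^t\|^2&=\Big(\frac{1}{|Y^t|}+1\Big)\|\mathbf{x}^t\|^2\ \le\ \kappa R^2.\label{f3}
\end{align}

\subsection{Mistake Bound Analysis}
Both of our bounds are stated in terms of the constant
\[
A=\max\Big\{\frac{2}{\eta},\ \kappa R^2\Big\}.
\]
The proofs in \cite{BM} take $\eta=1$, and the bounds there are to be read with that step size (see Example~\ref{ex-step}). We begin with separable data.

\begin{definition}[Average Linear Separability \cite{BM}]
The data is average linearly separable with margin $\gamma>0$ if some $W^*$ with $\|W^*\|=1$ satisfies $\mu^t(W^*)\ge\gamma$ for all $t\in[T]$.
\end{definition}

\begin{theorem}[Mistake Bound in the Separable Case]\label{thm1}
If the data is average linearly separable with margin $\gamma>0$, then Avg Perceptron satisfies
\[
M\le\frac{A}{\gamma^2}.
\]
\end{theorem}

Appendix~\ref{app1} contains the proof. Its content is that no trial moves $W^t/\eta$ away from the target $(A/\gamma)W^*$, while each mistake lowers the squared distance by at least $A$. For $\eta\ge1$ we have $A\le2+\kappa R^2$, and so
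\begin{equation}\label{old1}
M\le\frac{2}{\gamma^2}+\Big[\frac1c+1\Big]\frac{R^2}{\gamma^2}.
\end{equation}
This is \cite[Theorem~1]{BM}. If also $R\ge\sqrt{2/\kappa}$, Theorem~\ref{thm1} removes the term $2/\gamma^2$ altogether. For $c=1$ it then gives exactly the bound $2R^2/\gamma^2$ of the ordinary multiclass Perceptron \cite{CS}. We now drop the separability assumption.

\begin{theorem}[Mistake Bound in the Non-Separable Case]\label{thm2}
Let the data be arbitrary. Fix $\gamma>0$ and $W$ with $\|W\|=1$. Put $d^t=\max\{0,\gamma-\mu^t(W)\}$ and $D_0^2=\sum_{t=1}^T(d^t)^2$. Then, for every $\Delta>0$, Avg Perceptron satisfies
\[
M\le\frac{A+\Delta^2}{\gamma^2}\Big(1+\frac{D_0^2}{\Delta^2}\Big).
\]
\end{theorem}

Appendix~\ref{app2} contains the proof. To compare with \cite{BM}, put $D^2=\sum_t(|Y^t|d^t)^2$ and $Z^2=1+D^2/\Delta^2$. Then $D_0^2\le D^2$, and for $\eta\ge1$ we have $A+\Delta^2\le2+2\kappa(R^2+\Delta^2)$. Thus, for every $\Delta>0$,
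\begin{equation}\label{old2}
M\le2\frac{Z^2}{\gamma^2}+2\kappa\,\frac{R^2+\Delta^2}{(\gamma/Z)^2}.
\end{equation}
The case $\Delta=[(D^2+\kappa D^2R^2)/\kappa]^{1/4}$ is \cite[Theorem~2]{BM}, where $\kappa$ is called $K$. That choice requires $D>0$. If $D=0$, the data is separable and Theorem~\ref{thm1} applies. For $D_0>0$, the choice $\Delta^2=\sqrt{A}\,D_0$ in Theorem~\ref{thm2} gives the closed form $M\le(\sqrt{A}+D_0)^2/\gamma^2$.

\section{Examples}
The two examples below are not needed for the proofs. The first adapts the standard lower bound for Perceptron by orthogonal instances.

\begin{example}[Optimality]
Fix $c$, $T$ and $R>0$. Take $K=c+1$, $d=T$ and $\mathbf{x}^t=R\,\mathbf{e}_t$, where $\mathbf{e}_t$ is the $t$th standard basis vector. Given any deterministic learner, let $Y^t$ consist of all labels except its prediction. The learner then makes $T$ mistakes.

Define $G^t$ as in Algorithm~\ref{alg}, with $j^t$ the only label outside $Y^t$. Then $\mu^t(W)=\langle W,G^t\rangle$ for every $W$. The matrices $G^t$ are pairwise orthogonal, and each has squared norm $\kappa R^2$. Hence $W^*=\sum_tG^t/(R\sqrt{\kappa T})$ has norm one and margin $\gamma=R\sqrt{\kappa/T}$ at every trial. So the number of mistakes is exactly $\kappa R^2/\gamma^2$. When $\eta\kappa R^2\ge2$, this equals the bound of Theorem~\ref{thm1}.
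\end{example}

\begin{example}[Dependence on the Step Size]\label{ex-step}
Take $K=d=2$, $\eta=1/200$ and $Y^t=\{1\}$ for all $t$. Present $20$ copies of $\mathbf{a}=(1,2)$ and then $12$ copies of $\mathbf{b}=(1,-2)$. The columns $\mathbf{w}^*_1=-\mathbf{w}^*_2=(1/\sqrt2,0)$ give margin $\gamma=\sqrt2$. Since $c=1$ and $R^2=5$, the right side of Eq.~(\ref{old1}) is $6$.

Each update adds $\mathbf{x}^t/100$ to $\mathbf{w}_1-\mathbf{w}_2$. After $k\le19$ copies of $\mathbf{a}$, the margin on $\mathbf{a}$ is $k/20<1$, so all $20$ copies cause updates. After a further $k\le11$ copies of $\mathbf{b}$, the margin on $\mathbf{b}$ is $(5k-60)/100<0$. This gives $12$ mistakes. Thus Eq.~(\ref{old1}) does not extend to all step sizes.
\end{example}

\section{Conclusion}
We proved both mistake bounds for Avg Perceptron by tracking the squared distance to a multiple of the comparison classifier. The two proofs differ only in the length of this multiple and in one completed square. The resulting bounds imply those of \cite{BM} and hold for every step size. The separable bound is optimal among deterministic learners when $\eta\kappa R^2\ge2$. We make no claim of optimality for smaller step sizes.

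\appendix

\section{Proof of Theorem~\ref{thm1}}\label{app1}
\begin{proof}
Let $\Phi^t=\|W^t/\eta-(A/\gamma)W^*\|^2$. An update adds $G^t$ to $W^t/\eta$. Expanding the square and applying Eq.~(\ref{f1})--(\ref{f3}) to the three terms in turn, we get
\begin{align*}
\Phi^t-\Phi^{t+1}&=\frac{2A}{\gamma}\langle W^*,G^t\rangle-\frac2\eta\langle W^t,G^t\rangle-\|G^t\|^2\\
&\ge2A-A(1-\ell^t)-A\ =\ A\ell^t.
\end{align*}
At a trial without an update, $\Phi^t-\Phi^{t+1}=0=A\ell^t$. Summing over $t$ gives $AM\le\Phi^1=A^2/\gamma^2$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{app2}
\begin{proof}
Let $B=A+\Delta^2$ and $\Phi^t=\|W^t/\eta-(B/\gamma)W\|^2$. At an update, Eq.~(\ref{f1}) gives $\langle W,G^t\rangle\ge\gamma-d^t$. The same expansion now yields
\begin{align*}
\Phi^t-\Phi^{t+1}&\ge\frac{2B}{\gamma}(\gamma-d^t)-A(1-\ell^t)-A\\
&=A\ell^t+\Delta^2+\Big(\Delta-\frac{Bd^t}{\gamma\Delta}\Big)^2-\Big(\frac{Bd^t}{\gamma\Delta}\Big)^2
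\ \ge\ B\ell^t-\Big(\frac{Bd^t}{\gamma\Delta}\Big)^2.
\end{align*}
The final lower bound also holds at a trial without an update, where $\Phi^t=\Phi^{t+1}$ and $\ell^t=0$. Summing over $t$ gives
\[
BM\le\Phi^1+\frac{B^2D_0^2}{\gamma^2\Delta^2}=\frac{B^2}{\gamma^2}\Big(1+\frac{D_0^2}{\Delta^2}\Big).
\]
Dividing by $B$ proves the theorem.\qed
\end{proof}

\begin{remark}
The theorems of \cite{BM} are stated for mistakes, but their proofs bound all updates. The proofs above give this too. Redefine $\ell^t$ as the indicator of an update, and take $A=2/\eta+\kappa R^2$. At an update we still have $\frac2\eta\langle W^t,G^t\rangle+\|G^t\|^2\le A(1-\ell^t)+A$, which is all that was used from Eq.~(\ref{f2}) and (\ref{f3}). Hence, for $\eta\ge1$, the right sides of Eq.~(\ref{old1}) and (\ref{old2}) also bound the number of updates.
\end{remark}

\end{document}
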